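# Approximation limits of arbitrarily wide RBMs with binary hidden units and Gaussian visible units

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep belief network (DBN) with two binary hidden layers and Gaussian visible units of variance $\sigma^2$ can approximate every finite mixture of Gaussians of that variance. We ask how much is lost if the second hidden layer is removed and the first may be arbitrarily wide. In every fixed dimension $m\ge2$, the maximal Kullback-Leibler error on mixtures with $n$ components is shown to be $\frac{m-1}{2}\log n+O(\log\log n)$. For infinite mixtures with means in a cube of edge length $D$, it is $\frac{m(m-1)}{m+1}\log(D/\sigma)+O(\log\log(D/\sigma))$. Both are cases of one formula, which also tells how far the variance of the model must be reduced to remove the loss. Finally, in high dimensions, $O(m\log m)$ random components force an error linear in $m$ at every width.

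## 1. Introduction

A restricted Boltzmann machine (RBM) with binary visible units approximates every distribution if it has enough hidden units (Le Roux & Bengio, 2008), and Montúfar et al. (2011) bounded its maximal error in terms of their number. For binary data, width can therefore replace depth.

For real-valued data, Krause et al. (2013) showed that a DBN with $2n+1$ hidden units approximates every mixture of $n$ Gaussians having the variance of its visible units. They were motivated by an observation of Wang et al. (2012): the components of a Gaussian-binary RBM (GB-RBM) cannot be placed and weighted independently. Theis et al. (2011) also found GB-RBMs inferior to mixture models in experiments. Neither finding rules out that additional hidden units close the gap. This suggests our question: *how many nats is the second hidden layer worth if units in the first are free?*

Later work concerns the number of hidden units. Sieber & Gehringer (2023) gave approximation rates for DBNs. Closest to our question, Gu et al. (2022) studied GB-RBMs through the feedforward network in their log-density, as Martens et al. (2013) had done for binary RBMs. They obtained universal approximation when the variance is a free parameter, together with bounds on the width. We know of no earlier determination of the error that remains at a given variance when width and weights are unrestricted.

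We determine this error, including its leading constant, for every model variance up to that of the target. The obstruction is that each hidden unit adds a convex function to the log-density, while the Gaussian factor can offset only a fixed amount of curvature. However many units there are, few can be sharp where the data lie. A construction related to tomography shows that this restriction accounts for the whole leading term.

## 2. Background

We write $B_L$ for the closed Euclidean ball of radius $L$ about the origin, $x_+=\max\{x,0\}$, and $H(f)$ for differential entropy. Throughout, $m\ge2$. The positive constants $c,C$ depend only on $m$ and may change between occurrences.

### 2.1. Mixture distributions

Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^m$. The class $\mathcal M_\sigma(n,D)$ consists of the densities $f=\mu*\gamma_\sigma$, where the probability measure $\mu$ is supported on at most $n$ points of a cube of edge length $D$. We allow $n=\infty$ (any measure on the cube) or $D=\infty$ (any $n$ points), but not both.

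### 2.2. Restricted Boltzmann machines

Let $s(t)=\log(1+e^t)$. Its second derivative $\varphi(t)=1/(4\cosh^2(t/2))$ is the logistic density, whose characteristic function is $\pi\rho/\sinh(\pi\rho)$. Summing out the hidden units of a GB-RBM with variance $\tau^2$ gives

$$p(v)=\exp\Big(F(v)-\frac{\|v\|^2}{2\tau^2}\Big),\qquad F(v)=b_0+b\cdot v+\sum_j s(w_j\cdot v+c_j), \tag{1}$$

with one term per hidden unit. The constant $b_0$ normalizes $p$, and the other parameters are free. We denote by $\mathrm{RBM}(\tau)$ the set of these densities, with any finite number of terms. Each is a mixture of translates of $\gamma_\tau$. Our object is

$$\Delta=\sup_{f\in\mathcal M_\sigma(n,D)}\ \inf_{p\in\mathrm{RBM}(\tau)}\mathrm{KL}(f\|p).$$

A function $F$ as in (1), with a convergent and possibly infinite sum, is called a *softplus series*. If $p$ is a density proportional to $\exp(F-\|v\|^2/2\tau^2)$ for such a series, then

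$$\inf_{p'\in\mathrm{RBM}(\tau)}\mathrm{KL}(f\|p')\le \mathrm{KL}(f\|p). \tag{2}$$

Indeed, the partial sums $F_k$ increase to $F$. Their normalization constants are thus at most that of $F$, and $\int fF_k\to\int fF$.

### 2.3. Deep belief networks

In a DBN with two hidden layers, $p(v|h)=\gamma_\sigma(v-b-Wh)$ and $p(h)$ is the marginal of a binary RBM.

**Theorem 1** (Krause et al., 2013, Lemma 4, Gaussian case)**.** *Let $f=\sum_{i=1}^n\pi_i\gamma_\sigma(\cdot-z_i)$ be a mixture and $\epsilon>0$. There is such a DBN with $p(v|e_i)=\gamma_\sigma(v-z_i)$ and $|p(e_i)-\pi_i|<\epsilon$ for all $i$, where $e_i$ is the $i$th unit vector.*

For positive weights this gives $p\ge(1-\epsilon/\min_i\pi_i)f$, so $\mathrm{KL}(f\|p)\to0$ as $\epsilon\to0$. By joint convexity of the divergence, moving all means of a mixture by at most $\delta$ costs at most $\delta^2/2\sigma^2$. Rounding the means to a grid therefore extends the conclusion to $n=\infty$. For $\tau=\sigma$ the error of DBNs is thus zero, and $\Delta$ is exactly the largest gain due to the second layer.

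### 2.4. Quadrature with equal weights

All terms of the sum in (1) have coefficient one. To respect this constraint, we use the following special case of a result on designs.

**Theorem 2** (Kane, 2015, Theorem 4)**.** *Fix a probability measure on a compact interval and $d\ge1$. Suppose that $\sup P\le\kappa|\inf P|$ for all polynomials $P$ of degree at most $d$ with mean zero. For each integer $\Lambda>(d-1)(\kappa+1)$ there are $\Lambda$ points of the interval, not necessarily distinct, over which the average of every polynomial of degree at most $d$ equals its mean.*

## 3. Approximation properties

The argument is arranged as follows.

- Lemma 3 shows that a function of one linear form, a *ridge function*, can be realized at the price of some curvature. Lemma 4 bounds the number of ridge functions needed.
- Lemma 5 shows that there are few essentially different GB-RBMs on a given ball.
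- Theorem 6 determines $\Delta$, and Corollary 7 specializes it to finite and infinite mixtures.
- Theorem 8 treats dimensions that grow with the number of components.

### 3.1. What one hidden layer can represent

**Lemma 3.** *Let $\Lambda\ge24$ be an integer and $g\in C^2(\mathbb R)$ with $|g''|\le\Lambda/2$. There is a softplus series $\Theta$ in one variable with*

$$\sup_{t\in\mathbb R}\big|\Theta(t)-\Lambda t^2/2-(g*\varphi)(t)\big|\le C\exp(-c\Lambda^{1/3}).$$

*Proof.* Put $\omega=\Lambda+g''\in[\Lambda/2,3\Lambda/2]$. Starting at the origin, divide the line into intervals $I$ with $\int_I\omega=\Lambda$. Their lengths lie in $[2/3,2]$. Let $d=\lfloor(\Lambda/24)^{1/3}\rfloor$.

By Markov's inequality for derivatives, a polynomial of degree at most $d$ that is nonnegative on $I$ is at least half its maximum on a subinterval of length $|I|/4d^2$. Under the density $\omega/\Lambda$, this subinterval has probability at least $1/(12d^2)$. The maximum is therefore at most $24d^2$ times the mean. Applied to $P-\inf P$, this verifies the hypothesis of Theorem 2 with $\kappa+1=24d^2$. We obtain nodes $x_{I,1},\dots,x_{I,\Lambda}\in I$ such that

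$$\sum_jP(x_{I,j})=\int_IP\omega\qquad(\deg P\le d).$$

Using the plus sign for $I\subset[0,\infty)$ and the minus sign otherwise, define

$$\Theta(t)=\sum_I\sum_js(\pm(t-x_{I,j})),\qquad \bar\Theta(t)=\sum_I\int_Is(\pm(t-x))\,\omega(x)\,dx .$$

Both series converge locally uniformly, as do their derivatives. Since $\bar\Theta''=\omega*\varphi$, the function $\bar\Theta$ equals $\Lambda t^2/2+g*\varphi$ up to an affine term.

Fix $t$ and an interval $I$ with midpoint $x_I$. Its contribution to $\Theta(t)-\bar\Theta(t)$ does not depend on the sign, because $s(y)-s(-y)=y$ and the quadrature is exact for affine functions. Choose the sign with $\pm(t-x_I)\le0$. Then $z\mapsto s(\pm(t-z))$ is holomorphic and bounded by $Ce^{-|t-x_I|}$ on the complex disc $|z-x_I|\le2$. On $I$, it differs from its Taylor polynomial of degree $d$ by at most $C2^{-d}e^{-|t-x_I|}$. Summing over $I$ gives $|\Theta-\bar\Theta|\le C\Lambda2^{-d}$. It remains to subtract the affine term from $\Theta$. □

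Let $\mathcal G$ be the set of functions $g(t)=\mathrm{Re}\int_0^2\alpha(\rho)e^{i\rho t}d\rho$ with $\int|\alpha|\le1$. We say that $G\in L^2(\mathbb R^m)$ has *bandwidth* $\beta$ if $G(v)=\int_{B_\beta}\hat G(\xi)e^{i\xi\cdot v}d\xi$.

In tomography, a ball containing $N$ resolution cells requires about $N^{1-1/m}$ projection directions (see Logan & Shepp, 1975, for the plane). The next lemma attains nearly this number however the cells are scattered. Its proof combines random sampling of a Fourier integral (Barron, 1993) with repeated correction of the residual, as in the golfing scheme of Gross (2011).

**Lemma 4.** *Let $N\ge3$, and let $G$ be real with bandwidth $1$ and $\|G\|_2^2\le N$. There are $K\le CN^{1-1/m}(\log N)^{m+3}$ unit vectors $u_k$ and functions $g_k\in\mathcal G$ with*

$$\sup_{v\in\mathbb R^m}\Big|G(v)-\sum_{k=1}^Kg_k(u_k\cdot v)\Big|\le1 .$$

*Proof.* With constants $C_1,C_2$ chosen sufficiently large, put

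$$\ell=\log N,\quad J=\lceil C_1\ell\rceil,\quad b=\frac1{8m(4J)^{m/2}},\quad K_0=\lceil C_2b^{-2}\ell^2N^{1-1/m}\rceil,\quad \kappa=m+\frac1\ell .$$

We prove the following claim. *If $G$ is real with bandwidth $\beta\le2-1/J$ and $\|G\|_2^2\le N$, then*

$$G=Y+E+G'/2, \tag{3}$$

*where $Y$ is a sum of $K_0$ ridge functions of the required kind, $\|E\|_\infty\le1/4$, and $G'$ is real with bandwidth $\beta+1/J$ and $\|G'\|_2^2\le N$.*

Applying the claim $J$ times gives $JK_0$ ridge functions. The final remainder has supremum at most $C2^{-J}\sqrt N$ by the Cauchy-Schwarz inequality. The total error is thus at most $1/2+C2^{-J}\sqrt N\le1$, which proves the lemma.

*Step 1: a tail estimate.* Let $X_1,\dots,X_{K_0}$ be i.i.d. and centered, with $|X_k|\le b$, and let their sum have variance $b^2x$. Put $M=\max_k|X_1+\dots+X_k|$. We use the stopping argument of Hoffmann-Jørgensen (1974). The first partial sum exceeding $b$ in modulus has modulus at most $2b$. Conditionally on the past, the maximal modulus of the subsequent walk is stochastically dominated by $M$. Hence, for $y\ge0$,

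$$\mathbb E(M-2b-y)_+^2\le\Pr(M>b)\,\mathbb E(M-y)_+^2 .$$

The inequalities of Kolmogorov and Doob give $\Pr(M>b)\le x$ and $\mathbb EM^2\le4b^2x$. Iterating $m$ times,

$$\mathbb E(M-2mb)_+^2\le4b^2\min\{x,x^{m+1}\}\le4b^2x^\kappa . \tag{4}$$

*Step 2: sampling directions.* Let $du$ be the uniform probability measure on the unit sphere $\mathbb S^{m-1}$. In polar coordinates, $G(v)=\int S_u(u\cdot v)\,du$, where

$$S_u(t)=\int_0^\beta\alpha_u(\rho)e^{i\rho t}d\rho,\qquad\alpha_u(\rho)=|\mathbb S^{m-1}|\,\rho^{m-1}\hat G(\rho u).$$

Put $a(u)=\|\alpha_u\|_2^2$. Plancherel's theorem gives $\int a(u)\,du\le CN$. The probability density $q(u)$ proportional to $N+a(u)$ therefore satisfies

$$\frac{\|\alpha_u\|_1}{q(u)}\le\frac{CN\sqrt{a(u)}}{N+a(u)}\le C\sqrt N,\qquad\frac{a(u)}{q(u)}\le CN. \tag{5}$$

Draw $u_1,\dots,u_{K_0}$ independently from $q$ and set

$$Y(v)=\sum_{k}\frac{\mathrm{Re}\,S_{u_k}(u_k\cdot v)}{K_0\,q(u_k)} .$$

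Since $C\sqrt N/K_0\le b/2$, each summand has its profile in $\mathcal G$ and is bounded by $b/2$. Moreover, $Y(v)$ has mean $G(v)$ and variance at most $V(v)/K_0$, where

$$V(v)=\int\frac{|S_u(u\cdot v)|^2}{q(u)}\,du .$$

*Step 3: the variance is large only on a small set.* The function $|S_u|^2/q(u)$ is the Fourier integral over $[-2,2]$ of the autocorrelation of $\alpha_u$, divided by $q(u)$. By (5), this quotient is bounded by $CN$. Returning to Cartesian coordinates gives

$$V(v)=\int_{B_2}\hat V(\xi)e^{i\xi\cdot v}d\xi\quad\text{with}\quad|\hat V(\xi)|\le CN\|\xi\|^{1-m}.$$

Let $\kappa'$ be the exponent conjugate to $\kappa>2$. By the Hausdorff-Young inequality,

$$\|V\|_\kappa\le C\|\hat V\|_{\kappa'}\le CN\Big(\int_0^2\rho^{-\frac{m-1}{\kappa-1}}d\rho\Big)^{1/\kappa'}\le CN\ell .$$

Apply (4) at each point to $R=G-Y$ and integrate. Since $N^{1/\ell}=e$ and $K_0b^2\ge1$,

$$\mathbb E\int(|R|-2mb)_+^2\le4b^2\int\Big(\frac V{K_0b^2}\Big)^\kappa\le\frac{CN^m\ell^{m+1}}{(K_0b^2)^m}\le\frac N4 .$$

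Some choice of directions thus gives $R=R_1+R_2$ with real functions satisfying $\|R_1\|_2^2\le N/4$ and $\|R_2\|_\infty\le2mb$.

*Step 4: restoring the bandwidth.* Let $h=1/(2J)$. Let $\Psi$ be the real convolution kernel with Fourier multiplier $1_{B_{\beta+h}}*1_{B_h}/|B_h|$. The multiplier takes values in $[0,1]$, equals one on $B_\beta$, and vanishes outside $B_{\beta+1/J}$. By Cauchy-Schwarz and Plancherel,

$$\|\Psi\|_1\le(|B_{\beta+h}|/|B_h|)^{1/2}\le(4J)^{m/2}.$$

As $R$ is the Fourier integral of a finite complex measure on $B_\beta$, we have $R=R*\Psi$. Now (3) holds with $G'=2R_1*\Psi$ and $E=R_2*\Psi$. □

### 3.2. What one hidden layer cannot represent

We separate the hidden units into sharp ones, which are few, and the rest, whose sum is analytic. Bounding the total weight of a shallow network by an integral of its Laplacian appears in Ongie et al. (2020). Analytic functions are counted as in Kolmogorov & Tikhomirov (1959).

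**Lemma 5.** *Let $L\ge3$, and let $\mathcal P_L$ consist of all $p\in\mathrm{RBM}(1)$ with $\max_{B_{2L}}p\ge e^{-L^2}$. There is a set $\mathcal N\subset\mathcal P_L$ with*

$$|\mathcal N|\le\exp\big(CL^{2m/(m+1)}(\log L)^{m+1}\big)$$

*such that each $p\in\mathcal P_L$ satisfies $p\le Cp'$ on $B_{2L}$ for some $p'\in\mathcal N$.*

*Proof.* Write $p\in\mathcal P_L$ as in (1). Since $p\le1$, we have $F(v)\le\|v\|^2/2$. Also $F(v_0)\ge-L^2$ for some $v_0\in B_{2L}$, and convexity gives $F(v)\ge2F(v_0)-F(2v_0-v)$. Thus $|F|\le CL^2$ on $B_{7L}$ and, again by convexity, $\|\nabla F\|\le CL$ on $B_{6L}$. The divergence theorem yields

$$\sum_j\lambda_j\le CL^m,\qquad\lambda_j=\int_{B_{6L}}\|w_j\|^2\varphi(w_j\cdot v+c_j)\,dv . \tag{6}$$

Put $r=L^{(m-1)/(m+1)}\in[1,L]$. Call unit $j$ *sharp* if $\|w_j\|>1/r$ and its hyperplane $w_j\cdot v+c_j=0$ meets $B_{4L}$.

*Sharp units.* For a sharp unit, $B_{6L}$ contains a cylinder of radius $L$ and height $2/\|w_j\|$ on which $|w_j\cdot v+c_j|\le1$. Hence $\lambda_j\ge c\|w_j\|L^{m-1}$, and (6) gives

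$$\sum_{j\text{ sharp}}\|w_j\|\le CL. \tag{7}$$

So there are at most $CLr$ sharp units, and their parameters are bounded by $CL^2$. Rounding these to multiples of $L^{-3}$ changes $F$ by at most $C$ on $B_{2L}$. The rounded list can be described with $CLr\log L$ bits.

*Other units.* Let $F_0$ be $F$ without its sharp terms, and fix $x\in B_{2L}$. By (7), $|F_0(x)|\le CL^2$ and $\|\nabla F_0(x)\|\le CL$. For $\zeta\in\mathbb C^m$ with $\|\zeta\|\le r$ and a unit that is not sharp, write

$$w_j\cdot(x+\zeta)+c_j=t+it',\qquad y=x+\mathrm{Re}\,\zeta\in B_{3L}.$$

If $\|w_j\|\le1/r$, then $|t'|\le1$. Otherwise the hyperplane has distance at least $L$ from $y$, and $|t|\ge L/r\ge1$. In both cases the term of this unit extends holomorphically to the complex ball $\|\zeta\|\le r$. The identity $|\cosh\frac{t+it'}2|^2=\sinh^2\frac t2+\cos^2\frac{t'}2$ gives $|\varphi(t+it')|\le C\varphi(t)$.

Furthermore, $\|w_j\|^2\varphi(t)\le C\lambda_j$. In the first case this holds because $|(\log\varphi)'|\le1$, so that $\varphi(w_j\cdot v+c_j)\ge\varphi(t)/e$ on the unit ball about $y$. In the second, $\varphi(w_j\cdot v+c_j)\ge\varphi(t)$ on the half of that ball facing the hyperplane.

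By (6), the second derivatives of $F_0$ are bounded by $CL^m$ on the complex ball. Hence $|F_0|\le CL^{m+2}$ there. By Cauchy's estimates, a Taylor polynomial of degree at most $C\log L$ approximates $F_0$ within one on $\|v-x\|\le r/2$. In the variable $(v-x)/r$, it has at most $C(\log L)^m$ coefficients, each bounded by $L^C$. Thus $C(\log L)^{m+1}$ bits determine it within one on that ball. At most $C(L/r)^m$ such balls are needed to cover $B_{2L}$.

Since $Lr=(L/r)^m=L^{2m/(m+1)}$, we have described $F$ on $B_{2L}$ within $C$ using $CL^{2m/(m+1)}(\log L)^{m+1}$ bits. Let $\mathcal N$ contain one density for each description that occurs. □

### 3.3. Finite and infinite Gaussian mixtures

**Theorem 6.** *Let $0<\tau\le\sigma$, and suppose that $\nu=\min\{n,(D/\tau)^{2m/(m+1)}\}\ge3$. Then*

$$\Big|\Delta-\Big(\frac{m-1}2\log\nu-m\log\frac\sigma\tau\Big)_+\Big|\le C\log\log\nu .$$

*Proof.* By rescaling, assume $\tau=1\le\sigma$. Put $\ell=\log\nu$.

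*Upper bound.* Let $f=\mu*\gamma_\sigma\in\mathcal M_\sigma(n,D)$. With a constant $A\ge1$ to be chosen, we model $f$ at resolution

$$r=\max\{\sigma,\ A\ell^A\nu^{(m-1)/(2m)}\}.$$

The support of $\mu$ is covered by at most $2^m\nu$ cubes of edge length $r$. This is clear if $\nu=n$, and otherwise follows from $D/r\le\nu^{1/m}$. Define

$$G_0(x)=\log\Big(1+\nu^m\int e^{-\|x-z/r\|}\mu(dz)\Big).$$

This function is $1$-Lipschitz, and $0\le G_0\le C\ell$. Splitting $\mu$ among the cubes and using the subadditivity of $\log(1+\cdot)$ gives

$$\int G_0\le2^m\nu\int\log\big(1+C\nu^me^{-\|x\|}\big)dx\le C\nu\ell^{m+1}.$$

Hence $\|G_0\|_2^2\le C\nu\ell^{m+2}$. Convolution with a fixed real Schwartz function of integral one and bandwidth one changes $G_0$ by at most $C$, and multiplies its $L^2$-norm by at most $C$. Lemma 4 therefore gives

$$\Big|G_0(x)-\sum_{k=1}^Kg_k(u_k\cdot x)\Big|\le C\quad\text{for all }x,\qquad K\le C\nu^{1-1/m}\ell^C,$$

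with constants independent of $A$.

To control the mass far from the means, let $T_j$ be the projection of the support of $\mu$ onto the $j$th coordinate, and put $\delta(v)=\sum_j\mathrm{dist}(v_j,T_j)$. Each $T_j$ is covered by $C\nu$ intervals of length $r$. Therefore

$$\int e^{-\delta(v)/r}dv\le C(\nu r)^m,\qquad\int f\delta\le m\sigma\le mr. \tag{8}$$

Take $\Lambda=\lceil C_3\ell^3\rceil$ with $C_3$ sufficiently large, and apply Lemma 3 in three ways.

1. Multiplying the Fourier density of $g_k$ by $\sinh(\pi\rho)/(\pi\rho)$ gives a function $g$ with $g*\varphi=g_k$ and $|g''|\le C$. Use this $g$ with $t=u_k\cdot v/r$.
2. For each $j\le m$, use $g=-\mathrm{dist}(\cdot,T_j/r)*\varphi$ with $t=v_j/r$. Here $|g''|\le C$, and $g*\varphi$ differs from $-\mathrm{dist}(\cdot,T_j/r)$ by at most $C$.
3. The quadratic terms obtained so far sum to $v^TQv/2$, where $Q=\Lambda r^{-2}(I+\sum_ku_ku_k^T)$. Choose $A$ so that $r^2\ge\Lambda(K+1)$. Then $I-Q$ is positive semidefinite and can be written as $\Lambda\sum_{j=1}^my_jy_j^T$. Use $g=0$ with $t=y_j\cdot v$.

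The errors from Lemma 3 sum to at most $C(K+2m)\exp(-c\Lambda^{1/3})\le C$. Adding all series, we obtain a softplus series $F$ with

$$\big|F(v)-\|v\|^2/2-G_0(v/r)+\delta(v)/r\big|\le C\qquad\text{for all }v.$$

By (8), its normalization constant is at most

$$C\int e^{-\delta(v)/r}dv+C\nu^m\iint e^{-\|v-z\|/r}\mu(dz)\,dv\le C(\nu r)^m .$$

On the other hand, $r\ge\sigma$ gives $e^{-\|x\|/r}\ge c\sigma^m\gamma_\sigma(x)$, and so $e^{G_0(v/r)}\ge c(\nu\sigma)^mf(v)$. The normalized density thus satisfies

$$p(v)\ge c\,(\sigma/r)^me^{-\delta(v)/r}f(v).$$

With (8) we obtain $\mathrm{KL}(f\|p)\le m\log(r/\sigma)+C$. The upper bound follows from (2) and the definition of $r$.

*Lower bound.* Since $\Delta\ge0$, we may assume that $\nu$ is large and $\sigma\le\nu^{(m-1)/(2m)}$. Put $k=\lfloor\nu\rfloor\le n$, and define $L$ by

$$L^{2m/(m+1)}=\nu/\ell^{m+2}.$$

For large $\nu$ we have $3\le L\le D/2$, and the set from Lemma 5 satisfies $1\le|\mathcal N|\le e^k$. Moreover $L/\sigma\ge\nu^{1/m}\ell^{-C}$, so that $\theta=e^{-L^2/2\sigma^2}\le L^{-m}$.

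For each $p\in\mathrm{RBM}(1)$ there is a $p'\in\mathcal N$ with

$$p*\gamma_\sigma\le q_{p'}:=C\,p'*\gamma_\sigma+2\theta\qquad\text{on }B_L .$$

Indeed, the complement of $B_{2L}$ contributes at most $\theta$ to the convolution. On $B_{2L}$, either Lemma 5 applies or $p\le e^{-L^2}\le\theta$.

Each $q_{p'}$ has average at most $CL^{-m}$ on $B_L$. Taking the expectation over independent uniform points shows that there are $z_1,\dots,z_k\in B_L$ with

$$\sum_{p'\in\mathcal N}\prod_{i=1}^kq_{p'}(z_i)\le e^k(CL^{-m})^k .$$

The mixture $f=\frac1k\sum_i\gamma_\sigma(\cdot-z_i)$ belongs to $\mathcal M_\sigma(n,D)$. By Jensen's inequality, every $p\in\mathrm{RBM}(1)$ satisfies

$$\int f\log p\le\frac1k\sum_i\log(p*\gamma_\sigma)(z_i)\le-m\log L+C .$$

Since $H(f)\le\log k+m\log\sigma+C$, we conclude that

$$\mathrm{KL}(f\|p)\ge m\log L-\log k-m\log\sigma-C\ge\frac{m-1}2\log\nu-m\log\sigma-C\log\ell .\qquad\square$$

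Setting $\tau=\sigma$ answers the question from the introduction.

**Corollary 7.** *Over GB-RBMs of variance $\sigma^2$ and any width, the maximal approximation error is*

$$\frac{m-1}2\log n+O(\log\log n)$$

*on mixtures of $n$ Gaussians with variance $\sigma^2$ and arbitrary means, as $n\to\infty$. On infinite mixtures with means in a cube of edge length $D$, it is*

$$\frac{m(m-1)}{m+1}\log\frac D\sigma+O\Big(\log\log\frac D\sigma\Big)$$

*as $D/\sigma\to\infty$. With a second hidden layer, both errors are zero.*

A single Gaussian of variance $D^2$ centered in the cube has error at most $m\log(D/\sigma)+C$. To leading order, an unlimited hidden layer improves this guarantee by less than $2\log(D/\sigma)$, whatever the dimension.

Theorem 6 also quantifies the role of a free variance. Its leading term vanishes exactly when

$$\frac\tau\sigma\le\max\big\{n^{-(m-1)/(2m)},\ (\sigma/D)^{(m-1)/2}\big\}.$$

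Thus, for large $n$ and $D/\sigma$, the visible units must be much less noisy than the components they model. Choosing $\tau>\sigma$ cannot improve on $\tau=\sigma$. This follows from (2), because Lemma 3 with $g=0$ and $\Lambda\to\infty$ makes $(\sigma^{-2}-\tau^{-2})\|v\|^2/2$ a uniform limit of softplus series.

### 3.4. Mixtures in high dimensions

The constants above depend on $m$. The next bound is explicit and applies to typical mixtures.

**Theorem 8.** *Let $n\ge2$ and $a,\sigma,\tau>0$, and suppose that*

$$\eta=\big(\sqrt m+2\sqrt{\log n}\big)\sqrt{\frac{\pi(1+\log n)}{2n}}\le1 .$$

*Draw $z_1,\dots,z_n$ independently from $N(0,I)$. Let $f$ be the uniform mixture of the $2n$ Gaussians with means $\pm az_i$ and variance $\sigma^2$. With probability at least $1-2/n$, every $p\in\mathrm{RBM}(\tau)$ satisfies*

$$\mathrm{KL}(f\|p)\ge\frac m2\log\Big(1+\frac{a^2}{\sigma^2}\Big)-\log(2n)-3m\eta\frac{a^2}{\tau^2}.$$

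*Proof.* We construct a density of large entropy to which every hidden unit gives at least the same mean value as to $f$.

Put $B=\sqrt m+2\sqrt{\log n}$, and let $y,y_1,\dots,y_n$ be independent standard normal variables. Let $\mathcal X_k$ consist of the vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. The Chevet-Gordon inequality (Gordon, 1985) gives

$$\mathbb E\max_{x\in\mathcal X_k}\Big\|\sum_ix_iz_i\Big\|\le M_k+\sqrt{km},\qquad M_k=\mathbb E\max_{x\in\mathcal X_k}\sum_ix_iy_i .$$

The maximum on the left is $\sqrt k$-Lipschitz in $(z_1,\dots,z_n)$. By Gaussian concentration and a union bound, with probability at least $1-1/n$ it is at most $M_k+B\sqrt k$ for all $k$. In addition, $\Pr(\chi^2_d\le d-2\sqrt{dx})\le e^{-x}$ (Laurent & Massart, 2000), so $\frac1n\sum_i\|z_i\|^2\ge m(1-\eta)$ with probability at least $1-1/n$. Fix points for which both events hold.

Let $u$ be a unit vector, $t\ge0$, and $t'=t/(1+\eta)$. Since $M_k\le kt'+n\,\mathbb E(|y|-t')_+$,

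$$\frac1n\sum_i(|u\cdot z_i|-t)_+\le\max_{0\le k\le n}\frac{M_k+B\sqrt k-kt}n\le\mathbb E(|y|-t')_++\max_{0\le k\le n}\frac{B\sqrt k-k\eta t'}n .$$

Let $S=B\sqrt{\pi/(2U)}$, with $U$ uniform on $\{1,\dots,n\}$ and independent of $y$. Then $\mathbb ES^2\le\eta^2$. Restricting the expectation to $U\le k$ shows that the last maximum is at most $\mathbb E(S|y|-\eta t')_+$.

Using an independent coin, let $T=1+\eta$ with probability $1/(1+\eta)$, and $T=\max\{1,(1+\eta)S/\eta\}$ otherwise. Then $T\ge1$, $\mathbb ET^2\le(1+\eta)^2+\eta$, and

$$\frac1n\sum_i(|u\cdot z_i|-t)_+\le\mathbb E(T|y|-t)_+ . \tag{9}$$

Let $g$ be the mixture over $T$ of the densities of $N(0,(a^2T^2+\sigma^2)I)$. Up to a constant, the even part of a convex function is a nonnegative superposition of the functions $(|\cdot|-t)_+$, $t\ge0$. Convexity is preserved by Gaussian smoothing. By symmetry and (9), each term of $F$ in (1) therefore has at least the same mean under $g$ as under $f$. Consequently,

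$$\int f\log p\le\int g\log p+\frac1{2\tau^2}\int(g-f)\|v\|^2\le-H(g)+\frac{5m\eta a^2}{2\tau^2}.$$

The claim follows from $H(g)\ge\frac m2\log(2\pi e(a^2+\sigma^2))$ and $H(f)\le\log(2n)+\frac m2\log(2\pi e\sigma^2)$. □

By convexity, the single Gaussian $N(0,(a^2+\sigma^2)I)$ has expected error at most $\frac m2\log(1+a^2/\sigma^2)$. Fix $a,\sigma,\tau$, and let $n/(m\log m)\to\infty$ with $\log n=o(m)$. Then, with probability tending to one, no GB-RBM improves on this value by more than $o(m)$.

For $a=\sigma=\tau$ and large $m$, taking $n$ to be a large constant multiple of $m\log m$ already forces an error of at least $m/4$. The proof uses only the convexity of $s$, so it also covers other types of scalar hidden units.

## 4. Conclusions

At a given visible variance, width cannot replace the second hidden layer of a Gaussian-binary DBN. In fixed dimension $m\ge2$, that layer is worth $\frac{m-1}2\log n$ nats to leading order on the hardest mixtures of $n$ Gaussians. If the dimension may grow, Theorem 8 shows that it can be worth at least a constant multiple of $n/\log n$ nats. These statements concern the model class, so they hold for every training algorithm. We have not determined whether the $\log\log$ term in Theorem 6 is necessary, nor the exact order of the maximal error when the dimension is unrestricted.
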